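# Transformers with Process Rewards Provably Learn Parity from Every Initialization, But Only Without Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier that checks each reasoning step can teach a transformer a Chain-of-Thought (CoT). Lyu et al. (2025) proved this for $k$-sparse parity on $d$ bits, using a policy gradient that credits each step with its own reward and discards all later rewards. We determine how far their guarantee survives when later rewards are restored with discount $\gamma$. Here $\gamma=0$ is their rule and $\gamma=1$ is the unbiased gradient.

In their model, gradient flow learns parity from every initialization if and only if $\gamma=0$. Every $\gamma>0$ creates a trap with reward $1-2/(k-1)$ and accuracy exactly $1/2$. Failure also occurs from simple initializations. After an attention sink of size $O(\log d)$ is added to their initialization, one truncated sign update still learns the whole chain, whereas sign updates with any $\gamma\ge 1/(4k^2d)$ stay at chance forever. We prove related failures for gradient flow from a sink and for sign updates from a wide Gaussian initialization. For serial CoT, the one-update guarantee ends at the sharp threshold $\gamma=(2+o(1))/d$, even at the original initialization. Throughout, the verifier and the gradients are exact.

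## 1 Introduction

Reinforcement learning (RL) with process rewards scores every step of a generated CoT. The policy gradient theorem credits each step with the sum of its own and all later rewards, and practical methods follow this rule (Shao et al., 2024). With learned reward models, such summation can make training collapse (Cheng et al., 2025). One might expect the problem to disappear once the verifier is exact.

Lyu et al. (2025), building on Kim and Suzuki (2025), give a model in which this expectation can be tested. A one-layer transformer computes parity along a binary tree, and a verifier checks each token against the two generated tokens below it. They show that one sign update from uniform attention learns every step at once. They derive the unbiased gradient, but then keep only the current reward, on the grounds that it matters most. We show that the discarded terms can decide whether learning happens at all.

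**Our contribution.** We keep their transformer, task and reward, and vary the discount $\gamma$ on later rewards. We call the case $\gamma>0$ *look-ahead*.

- **An exact boundary.** At $\gamma=0$, gradient flow learns the correct chain from every initialization (Thm. 3.1). At every $\gamma>0$, it fails forever on an open set of initializations (Thm. 3.2). For $\gamma>1/3$, the same trap exists for a broad class of activations.
- **One update versus never.** From a single initialization with an attention sink, sign ascent succeeds in one update without look-ahead and never succeeds with it. We locate the critical discount within a factor $O(d)$ (Thm. 4.1). A sink also separates polynomial time from permanent failure for gradient flow (Thm. 4.2).
- **Random and uniform initializations.** With look-ahead, sign ascent fails with high probability from a wide Gaussian initialization when $k\ll d$ (Thm. 4.3). For serial CoT at uniform initialization, the one-update guarantee has a sharp threshold at $\gamma\approx2/d$ (Prop. 4.4).

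**Comparison with related works.** The positive results of Lyu et al. (2025) concern $\gamma=0$ and uniform initialization. The mechanism closest to ours is the *future agreement bias* identified by Strauss et al. (2026) in on-policy distillation: the sequence-level gradient favors tokens after which student and teacher agree. Fu et al. (2026) compare the two gradients through variance bounds. Agrawal et al. (2026) give a two-step example with the opposite ordering to ours, where the truncated gradient reaches the worse policy. To our knowledge, no earlier result shows that arbitrarily little look-ahead can turn a globally convergent transformer training rule into one that fails permanently with exact gradients. App. B discusses further work.

**Organization.** Sec. 2 gives the setup. Sec. 3 characterizes global learnability, and Sec. 4 treats specific initializations. Proofs are in App. C–E.

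## 2 Setup

### 2.1 Sparse Parity and the Decomposition

Let $8\le k=2^T\le d$ and $n=k/2$. The input $x$ is uniform on $\{\pm1\}^d$. The target is $\prod_{i\in B}x_i$, where $|B|=k$.

Set $y^{(0)}=x$ and $d_0=d$. Step $t\in[T]$ of the chain is a vector $y^{(t)}$ of $d_t=k/2^t$ tokens. A token $h$ in step $t=t(h)$ has two children $\mathrm{ch}(h)=\{c,c'\}$ in step $t-1$. The tokens form a complete binary tree with leaves $B$.

The label of $h$ is $\bar y_h=y_cy_{c'}$, computed from the *generated* children. Token $h$ is *wrong* if $y_h\ne\bar y_h$. *Accuracy* is the probability that the root equals the target.

### 2.2 Transformer and Chain-of-Thought

With position-only attention and the mask of Lyu et al. (2025), the transformer takes the following form. Token $h$ has logits $w^h\in\mathbb R^{d_{t-1}}$ and attention $\sigma^h=\mathrm{softmax}(w^h)$. Given the previous step, the tokens of step $t$ are sampled independently, with

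$$\Pr(y_h=+1\mid y^{(t-1)})=\psi(\xi_h),\qquad \xi_h=\sum_i\sigma^h_i\,y^{(t-1)}_i .$$

We use their parity activation $\psi(z)=z^2$ unless stated otherwise. The collection of all logits is $W$. The correct attention $\sigma^\star$ puts weight $1/2$ on each child. The *attention error* is $\max_h\|\sigma^h-\sigma^{\star h}\|_1$.

### 2.3 Policy Gradient with Look-Ahead

Step $t$ earns the reward $r_t=\frac1{k-1}\sum_{t(h)=t}y_h\bar y_h$. Write $e_h=\Pr(h\text{ is wrong})$ and $E_t=\sum_{t(h)=t}e_h$. The expected total reward is $\mathcal R=1-\frac2{k-1}\sum_tE_t$.

For $\gamma\in[0,1]$ and $t=t(h)$, define

$$g^h_\gamma=\frac{k-1}2\,\mathbb E\Big[\nabla_{w^h}\ln p_W(y^{(t)}\mid y^{(t-1)})\sum_{t'\ge t}\gamma^{t'-t}r_{t'}\Big]=-\nabla_{w^h}\sum_{t'\ge t}\gamma^{t'-t}E_{t'} .$$

Up to the constant factor, $g_0$ is the update direction of Lyu et al. and $g_1=\nabla\mathcal R$. We study two methods:

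- *gradient flow*, $\dot W=g_\gamma(W)$;
- *sign ascent*, $W(s)=W(s-1)+\eta_s\,\mathrm{sign}\,g_\gamma(W(s-1))$, with $\eta_s>0$ and $\mathrm{sign}\,0=0$.

Put $H_s=\eta_1+\dots+\eta_s$ and $L_\gamma=\sum_t\gamma^{t-1}E_t$. For $\gamma>0$ we have $g^h_\gamma=-\gamma^{1-t(h)}\nabla_{w^h}L_\gamma$, so $L_\gamma$ is nonincreasing along the flow.

## 3 A Necessary and Sufficient Condition for Global Learning

### 3.1 RL without Look-Ahead

**Intuitive analysis.** On uniform inputs, a token's own reward is proportional to $\sigma_c\sigma_{c'}$, whose logarithm is concave in the logits. Imperfect earlier steps perturb this reward. However, the perturbation is quadratic in their attention errors, so its total effect over all of training is finite.

**Theorem 3.1 (Global learnability).** *For $\gamma=0$, gradient flow from every initialization satisfies $\sigma\to\sigma^\star$.*

### 3.2 RL with Look-Ahead

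**Intuitive analysis.** A token that attends to a single position always outputs $+1$. Constant tokens make their parent easy to get right. Suppose such a token moves weight $\delta$ toward its children. It gains only $O(\delta^2)$ in its own reward, because parity needs both children. But it now outputs $-1$ with probability $\Theta(\delta)$, and an untrained parent then makes a mistake. Look-ahead charges $\Theta(\gamma\delta)$ for this, which exceeds the gain when $\delta$ is small.

**Theorem 3.2 (A trap with almost perfect reward).** *There is an attention pattern $\sigma^\dagger$ with reward $1-\frac2{k-1}$ and accuracy exactly $\frac12$ that, for every $\gamma\in(0,1]$, is a strict local minimum of $L_\gamma$ on the product of closed simplices.*

*Consequently, for every $\gamma,\epsilon>0$ there is a nonempty open set of initializations from which every continuous path with nonincreasing $L_\gamma$ has accuracy at most $\frac12+\epsilon$ at all times.*

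*For $\gamma>\frac13$, both statements hold for every continuous even $\psi$ that increases strictly from $0$ to $1$ on $[0,1]$.*

### 3.3 Summary of the Learning Dynamics

**Corollary 3.3.** *Gradient flow learns $k$-parity from every initialization if and only if $\gamma=0$.*

The correct chain maximizes the reward, and the verifier never accepts a wrong token. The failure arises because look-ahead pays an early step for making later steps easier.

## 4 Simple Initializations Can Defeat Look-Ahead

### 4.1 Attention Sink

Pretrained transformers often put much of their attention on the first token (Xiao et al., 2024). Let $W^b$ be the all-ones initialization of Lyu et al., with $b\ge0$ added to every logit of input position $1$. Because of the mask, only the first step is affected. We assume $1\notin B$, which holds for a fraction $1-k/d$ of the targets.

**Theorem 4.1 (One update versus never).** *Let $e^b\ge32k^2d$, and run sign ascent from $W^b$.*

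*(a) If $\gamma\le e^{-b}/(8d)$, one update with $\eta_1\ge\frac12\big(b+\ln\frac2\epsilon\big)$ gives attention error at most $\epsilon$.*

*(b) If $\gamma\ge8e^{-b}$, then for every sequence of learning rates and every $s$, the accuracy after $s$ updates is at most $\frac12+\frac1{4k}e^{-2H_s}$.*

*The bound in (b) also holds when the sink is added to any initialization whose logits lie in an interval of length $b_0$, provided $e^{b-2b_0}\ge4/\gamma+16k^2d$.*

**Intuitive analysis.** Under gradient flow there is a race. Rare nonconstant rollouts train the later steps, which reduces the benefit of the sink. The same rollouts deepen the sink. The sink wins if the later steps together have more logits to move than the first step does. The relevant ratio is

$$\kappa=\frac1n\sum_{t=2}^{T-1}\gamma^{t-1}(d_{t-1}-2).$$

For $\gamma=1$, we have $\kappa=2-2T/n>1$ whenever $k\ge32$. As $k\to\infty$, $\kappa\to2\gamma/(2-\gamma)$, which exceeds $1$ exactly when $\gamma>2/3$.

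**Theorem 4.2 (Polynomial time versus never).** *Run gradient flow from $W^b$.*

*(a) If $\gamma=0$, the attention error is at most $\epsilon$ after time $O\big(e^{2b}+d^2+T(k^2+1/\epsilon)\big)$.*

*(b) If $\kappa>1$, there is $K=K(k,\gamma)$ such that the following holds whenever $b\ge\ln d+K$. Every first-step token's attention on position $1$ increases monotonically to $1$, and the accuracy tends to $\frac12$.*

### 4.2 Gaussian Initialization

**Theorem 4.3 (Failure with high probability).** *Fix $\gamma>0$, $\theta\in(0,1)$ and a constant learning rate $\eta$. Draw all logits independently from $N(0,\lambda^2)$, where*

$$\lambda\ge K\,\frac{kd^2}\theta\Big(k\ln\big(2+\tfrac k\eta\big)+\ln\tfrac d\gamma\Big)$$

*and $K$ is an absolute constant. With probability at least $1-k/d-\theta$, sign ascent has accuracy at most $\frac12+\frac1{4k}e^{-2\eta s}$ after $s$ updates, for all $s$.*

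*In contrast, for $\gamma=0$ and every initialization, each first-step token's attention outside its children tends to zero.*

### 4.3 Uniform Initialization

In the tree, $g_\gamma=g_0$ at exactly uniform attention (Lem. D.1). The one-update parity guarantee of Lyu et al. therefore extends to all $\gamma$ at that point.

Their serial decomposition behaves differently. Write $B=\{i_1,\dots,i_k\}$. Token $y_1$ sees $x$ and has label $x_{i_1}x_{i_2}$. For $2\le j\le k-1$, token $y_j$ sees $(x,y_{j-1})$ and has label $y_{j-1}x_{i_{j+1}}$. Each token is one step. Their one-update guarantee for this chain is also proved using only the current reward.

**Proposition 4.4 (Sharp threshold for serial CoT).** *There is an absolute constant $K$ such that the following holds at uniform initialization, for $d\ge K$ and $4\le k\le d$.*

*(a) If $\gamma\le(2-K/\sqrt d)/d$, then $g_\gamma$ is positive on children and negative elsewhere. One sufficiently large sign update therefore learns the chain.*

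*(b) If $\gamma\ge(2+K/\sqrt d)/d$, then after one sign update of any size, every token $2\le j\le k-2$ has $\|\sigma^j-\sigma^{\star j}\|_1\ge2/3$.*

## 5 Discussion

In this model, the truncated gradient satisfies a stronger guarantee than was known, since it learns from every initialization. That guarantee cannot be extended to any positive discount. Dense and exact feedback is therefore not sufficient for RL to learn a CoT. Comparisons involving process rewards should also specify which steps are credited with each reward.

# Appendix

## A Limitation and Future Directions

Like Lyu et al. (2025), we use population gradients and a masked one-layer model. Our failures in the tree start from concentrated attention. We do not determine the long-run behavior of look-ahead from exactly uniform attention.

Thm. 3.1 gives no rate. The condition $\kappa>1$ in Thm. 4.2 is sufficient, and we do not prove that it is necessary. For $\gamma=0$, Thm. 4.3 concerns only the first step.

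## B Related Works

**Policy gradient landscapes.** Restricted policy classes can have bad local optima even when they contain an optimal policy (Bhandari and Russo, 2024). Tabular softmax policy gradient converges under a full-support initial distribution (Agarwal et al., 2021), but can need exponential time (Li et al., 2021). He et al. (2026) show that outcome rewards can permanently lose prompts that compete for a shared linear readout. In our setting no parameter is shared between tokens, so tokens interact only through the sampled chain.

**Myopic credit.** Holding the distribution of prefixes fixed while differentiating is the viewpoint of online imitation learning (Ross et al., 2011). Farquhar et al. (2025) propose myopic optimization as a defense against multi-step reward hacking.

**Technique.** The proof of Thm. 4.2(b) tracks a parameter norm through the radial derivative of the loss. This idea comes from analyses of implicit bias (Soudry et al., 2018; K. Lyu and Li, 2020).

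## C Proofs of Section 3

We omit the superscript $h$ when the token is clear, and write $\partial_i=\partial/\partial w^h_i$. Since $\partial_i\sigma_j=\sigma_j(\mathbf 1_{i=j}-\sigma_i)$, the coordinates of $g^h_\gamma$ sum to zero.

From $\mathbb E[y_h\mid y^{(t-1)}]=2\xi_h^2-1$ we get

$$e_h=\tfrac12+\tfrac12\,\mathbb E\bar y_h-\sum_{i,j}\sigma_i\sigma_j\,\mathbb E[y_iy_jy_cy_{c'}].\tag{1}$$

If the previous step is uniform, as it is for $t=1$, then

$$e_h=\tfrac12-2\sigma_c\sigma_{c'},\qquad g^h_{0,i}=2\sigma_c\sigma_{c'}\big(\mathbf 1_{i\in\mathrm{ch}(h)}-2\sigma_i\big).\tag{2}$$

### C.1 Proof of Theorem 3.1

Constants in this proof may depend on $d$. Let $\chi_t(s)$ be the maximum of $|\mathbb E\prod_{i\in J}y^{(t)}_i|$ at time $s$, over nonempty sets $J$ of even size. Then $\chi_0=0$. Assume inductively that $\int_0^\infty\chi_{t-1}\,ds<\infty$.

**Step (i): step $t$ converges.** Fix a token $h$ of step $t$, and put $\Delta_h=\|\sigma^h-\sigma^{\star h}\|_2$. The monomial in (1) is constant when $\{i,j\}=\{c,c'\}$. Otherwise it is a nonconstant even monomial. Hence

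$$\dot w=2\sigma_c\sigma_{c'}\,v+O(\chi_{t-1}),\qquad v=\nabla\ln(\sigma_c\sigma_{c'})=2(\sigma^\star-\sigma).$$

It follows that

$$\frac d{ds}\ln(\sigma_c\sigma_{c'})=8\sigma_c\sigma_{c'}\Delta_h^2+O(\chi_{t-1}).$$

The first term is nonnegative and the second is integrable. So $\sigma_c\sigma_{c'}$ stays above a positive constant. Since $\ln(\sigma_c\sigma_{c'})\le0$, integration then gives $\int\Delta_h^2\,ds<\infty$. The velocity $\dot w$ is bounded, so $\Delta_h$ is Lipschitz in time. Therefore $\Delta_h\to0$.

**Step (ii): $\chi_t$ is integrable when $t<T$.** Write

$$f_h=2\xi_h^2-1=2\|\sigma\|_2^2-1+4\sum_{i<j}\sigma_i\sigma_jy_iy_j .$$

For a nonempty even set $J$ of tokens in step $t$, conditional independence gives $\mathbb E\prod_{J}y_h=\mathbb E\prod_Jf_h$. This product contains only even monomials of $y^{(t-1)}$. Replacing the law of $y^{(t-1)}$ by the uniform law thus changes its mean by $O(\chi_{t-1})$.

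Under the uniform law, expand the product using $f_h=\bar y_h+(f_h-\bar y_h)$, where $|f_h-\bar y_h|=O(\Delta_h)$.

- The zeroth-order term has mean zero, because the child pairs are disjoint.
- The first-order term for $h$ has mean equal to the coefficient of $\prod_{h'\in J\setminus h}\bar y_{h'}$ in $f_h$. If $|J|\ge4$, this is zero because $f_h$ has degree two. If $J=\{h,h'\}$, it is $4\prod_{i\in\mathrm{ch}(h')}\sigma^h_i=O(\Delta_h^2)$.
- The remaining terms are $O(\sum_h\Delta_h^2)$.

Thus $\chi_t=O(\chi_{t-1}+\sum_{t(h)=t}\Delta_h^2)$, which is integrable. ∎

### C.2 Proof of Theorem 3.2

**Construction.** Choose a second-step token $p$ with children $a,a'$, and another first-step token $o$. In $\sigma^\dagger$:

- each of $a,a'$ attends only to one input position outside its own children;
- $p$ attends only to $o$;
- all other tokens use $\sigma^\star$.

The resulting rollout is a deterministic function of $x$. Call it the *reference rollout*. The tokens $a,a',p$ always equal $+1$. Call all other tokens, and the input bits, *live*. The live tokens in a step are parities of disjoint nonempty sets of input bits, so they are independent and uniform.

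The root is the parity of $k-4$ bits of $B$, so the accuracy is $1/2$. Only $a$ and $a'$ are ever wrong, each with probability $1/2$. Hence $L_\gamma(\sigma^\dagger)=1$ and $\mathcal R=1-2/(k-1)$.

**Step (i): every deviation has a cost.** Take $\sigma$ near $\sigma^\dagger$. Let $q_h(x)$ be the probability that $h$ departs from its reference value when fed the reference previous step. Put $Q_h=\mathbb E\,q_h(x)$.

Given $\theta>0$, choose the neighborhood so that $\sum_hq_h(x)\le\theta$ for all $x$, and so that $p$ outputs $+1$ with probability at least $1-\theta$ on every input. For each $x$, the earlier steps follow the reference rollout with probability at least $1-\theta$. Hence $e_h\ge(1-\theta)Q_h$ for live $h$.

Token $p$ is wrong if the first step follows the reference rollout and $p$ departs. It is also wrong if the only first-step departure is $a$, or is $a'$, and $p$ outputs $+1$. These three events are disjoint, so

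$$e_p\ge(1-\theta)^2(Q_p+Q_a+Q_{a'}).$$

Next, $e_a=\frac12+\mathbb E[q_a\bar y_a]$. Here $q_a=1-\psi(1-2\mu)$, where $\mu<1/2$ is the attention on bits that disagree with the bit favored by $a$. This expression increases with $\mu$.

Fix all bits except the children of $a$. Denote the four resulting values of $q_a$ by $q_{00},q_{01},q_{10},q_{11}$, where $1$ marks disagreement. Since $q_{11}\ge q_{01},q_{10}$,

$$q_{00}+q_{11}-q_{01}-q_{10}\ge-\tfrac13(q_{00}+q_{11}+q_{01}+q_{10}).$$

Thus $e_a\ge\frac12-\frac13Q_a$.

For $\psi=z^2$ we can do better. In that case $Q_a=1-\|\sigma^a\|_2^2\ge\sigma_c+\sigma_{c'}$, so (2) gives $e_a\ge\frac12-\theta Q_a$. The same bounds hold for $a'$.

Choose $\theta$ so that $\gamma(1-\theta)^2$ exceeds $1/3$ in the general case, or exceeds $\theta$ when $\psi=z^2$. Then $L_\gamma(\sigma)-1$ is at least a positive constant times $\sum_hQ_h$.

**Step (ii): the minimum is strict.** Suppose every $Q_h$ is zero. For any live position $i$, the pattern with a single $-1$ at $i$ occurs in the reference rollout with positive probability. On this pattern $\xi_h=1-2\sigma_i$.

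For $h\in\{a,a',p\}$, take $i$ to be the favored position. Then $\psi(1-2\sigma_i)=1$, which forces $\sigma_i=1$ near $\sigma^\dagger$.

For live $h$, these patterns force weight $1/2$ on each live child and weight $0$ on each live non-child. This determines $\sigma^h$ when both children are live. It also does so for the parent of $p$, since $p$ is the only non-live token of step 2. Hence $\sigma=\sigma^\dagger$.

**Step (iii): paths are trapped.** Choose a closed ball around $\sigma^\dagger$ on which $\sigma^\dagger$ is the unique minimizer and the accuracy is at most $\frac12+\epsilon$. By compactness, the minimum of $L_\gamma$ on the bounding sphere exceeds $1$. The logits whose attention lies inside the ball, with loss below that minimum, form a nonempty open set. A continuous path with nonincreasing loss cannot reach the sphere from this set. ∎

## D Proofs of Section 4

### D.1 Formulations of the Policy Gradient

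**Lemma D.1 (Exchangeable inputs).** *Suppose step $t-1$ consists of $m\ge4$ exchangeable tokens. Let $S$ be their sum, $M_2=\mathbb Ey_1y_2$ and $M_4=\mathbb Ey_1y_2y_3y_4$. Let $h$ put weight $\alpha$ on each child and $\beta$ on every other position. Then $g^h_0$ equals $2\alpha(1-2\alpha)\Gamma$ on children and $-4\alpha\beta\Gamma$ elsewhere, where*

$$\Gamma=\alpha(1-M_2)+(m-3)\beta(M_2-M_4)=(\alpha-\beta)(1-M_2)+\beta\,\frac{\mathbb E[S^2(m^2-S^2)]}{m(m-1)(m-2)}.$$

*If all tokens of step $t$ attend uniformly, then $g^h_\gamma=g^h_0$ for every $\gamma$.*

*Proof.* Put $F_i=\sum_j\sigma_j\mathbb E[y_iy_jy_cy_{c'}]$. By (1), $g_{0,i}=2\sigma_i(F_i-\sum_j\sigma_jF_j)$. On children, $F_i=\alpha+(1-\alpha)M_2$. Elsewhere, $F_i=(2\alpha+\beta)M_2+(m-3)\beta M_4$. The difference of these values is the first expression for $\Gamma$, and the gradient formulas follow.

For the second expression, expanding $S^3$ and using exchangeability gives

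$$\mathbb E[y_1-y_1y_2y_3\mid S]=\frac{S(m^2-S^2)}{m(m-1)(m-2)}.$$

Combine this with $\mathbb E[S(y_1-y_1y_2y_3)]=1+(m-4)M_2-(m-3)M_4$.

Under uniform attention, the law of step $t$ depends on step $t-1$ only through $S$. So does the expected effect of flipping $y_h$ on later errors. The look-ahead term is therefore the mean of a function of $S$ times $\partial_i\xi_h^2=2\xi_h(y_i-\xi_h)/m$. It vanishes because $\mathbb E[y_i\mid S]=S/m=\xi_h$. ∎

The root sees only its two children. With equal logits it is never wrong, so its gradient is zero.

Now let $D$ be the set of first-step tokens equal to $-1$, and define

$$V(D)=\sum_{t\ge2}\gamma^{t-1}\,\mathbb E[\text{number of wrong tokens in step }t\mid D].$$

This function depends only on the logits of steps $2,\dots,T$, and $L_\gamma=E_1+\mathbb E\,V(D)$. Put $V_h=V(\{h\})$ and $V_{\max}=\max_DV(D)\le\gamma n$.

If $D=\emptyset$, all later tokens equal $+1$ and none is wrong. Thus

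$$V(\emptyset)=0,\qquad\big|\text{accuracy}-\tfrac12\big|\le\Pr(D\ne\emptyset).\tag{3}$$

**Lemma D.2 (The cost of leaving a sink).** *Suppose every first-step token puts weight at least $1-\delta$ on a favored position outside its children. Then $\Pr(D\neq\emptyset)\le2k\delta$. Moreover, for every first-step token $h$ and non-favored position $i$, we have $g^h_{\gamma,i}=g^h_{0,i}-\sigma_i\Lambda_i$, where*

$$2(1-3\delta)V_h-16k\delta V_{\max}\le\Lambda_i\le2V_h+16k\delta V_{\max}.$$

*In particular,*

$$-g^h_{\gamma,i}\ge\sigma_i\Big[2(1-3\delta)V_h-16k\delta V_{\max}-2\max(\sigma_c,\sigma_{c'})\Big].\tag{4}$$

*Proof.* Given $x$, tokens join $D$ independently, with probabilities $q_h=1-\xi_h^2\le4\delta$. This gives the first claim, and also

$$\partial_i\,\mathbb EV(D)=\mathbb E_x\Big[\partial_iq_h\cdot\mathbb E\big[V(D\cup\{h\})-V(D\setminus\{h\})\mid x\big]\Big].$$

The difference inside equals $V_h$ unless another token lies in $D$, which has conditional probability at most $2k\delta$. So the inner expectation is within $4k\delta V_{\max}$ of $V_h$.

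Next, $\partial_iq_h=-2\xi_h\sigma_i(x_i-\xi_h)$ has absolute value at most $4\sigma_i$. Its mean is $2\sigma_i(\|\sigma\|_2^2-\sigma_i)$, and $1-3\delta\le\|\sigma\|_2^2-\sigma_i\le1$. This proves the bounds on $\Lambda_i$. Combining them with (2) gives (4). ∎

**Lemma D.3 (Permanent collapse).** *Consider sign ascent with $\gamma>0$. Suppose that initially each first-step token has a non-child logit that exceeds all its other logits by at least $G$. Suppose also that, for some $\nu\in(0,1]$,*

$$V_h\ge\gamma\nu e^{-2H_s}\ \text{ for all }h\text{ and all iterates }s,\qquad e^G\ge\frac{2/\gamma+8k^2d}{\nu}.$$

*Then the accuracy at every iterate $s$ is at most $\frac12+\frac1{4k}e^{-2H_s}$.*

*Proof.* We show by induction that the logit gap at iterate $s$ is at least $G+2H_s$. Given this, each non-favored weight is at most $e^{-G-2H_s}$. So we may take $\delta=de^{-G-2H_s}\le e^{-2H_s}/(8k^2)$.

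The bracket in (4) is then at least

$$e^{-2H_s}\Big[\tfrac54\gamma\nu-(8\gamma k^2d+2)e^{-G}\Big]>0 .$$

All non-favored coordinates of $g^h_\gamma$ are therefore negative. The coordinates sum to zero, so the favored one is positive. The next update widens the gap by $2\eta_{s+1}$. The accuracy bound follows from (3) and $\Pr(D\ne\emptyset)\le2k\delta$. ∎

### D.2 Proof of Theorem 4.1

**Part (b).** We prove the general statement. After $s$ updates, every second-step weight is at least $e^{-b_0-2H_s}/n$, whichever signs occurred.

Given $D=\{h\}$, a second-step token other than the parent of $h$ is wrong with probability $4\sigma_h(1-\sigma_h)\ge2e^{-b_0-2H_s}/n$. There are $n/2-1\ge n/4$ such tokens. Hence

$$V_h\ge\tfrac12\gamma e^{-b_0-2H_s}.\tag{5}$$

Apply Lem. D.3 with $\nu=e^{-b_0}/2$ and $G=b-b_0$. For $b_0=0$, the hypotheses of (b) imply $e^b\ge4/\gamma+16k^2d$, as required.

**Part (a).** At $W^b$, every non-sink weight in the first step equals $\beta=1/(e^b+d-1)\ge e^{-b}/2$. Thus $\delta=(d-1)\beta\le1/(32k^2)$ and $\gamma\le\beta/(4d)$.

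Given $D=\{h\}$, step 2 has at most $1+\frac n2\cdot\frac4n=3$ wrong tokens in expectation. Together with (5), this gives $\gamma/2\le V_h\le3\gamma+\gamma^2n$. Also $16k\delta V_{\max}\le\gamma/4$. Lem. D.2 now yields $0\le\Lambda_i\le8\gamma$. By (2) and the zero-sum property:

- on a child, $g_{\gamma,i}\ge2\beta^2(1-2\beta)-8\gamma\beta>0$;
- on the sink, $g_{\gamma,1}\le-4\beta^2(1-\delta)+8\gamma\beta d<0$;
- elsewhere, $g_{\gamma,i}\le-4\beta^3<0$.

Every generated step is exchangeable at $W^b$, since its tokens are conditionally i.i.d. Steps $1,\dots,T-1$ also have full support. Indeed, a single $-1$ at a non-sink position of the previous step gives every token $0<\xi_h<1$, and we can apply this inductively.

Lem. D.1 therefore gives $\Gamma>0$, and hence the correct signs, at steps $2,\dots,T-1$. The root does not move. After the update, each token has weight at most $e^{b-2\eta_1}$ outside its children and equal weights on them. The attention error is at most $2e^{b-2\eta_1}\le\epsilon$. ∎

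### D.3 Proof of Theorem 4.2

Suppose a token has equal weights on its two children and total weight $\rho$ elsewhere. Given the previous step, it is wrong with probability

$$\begin{cases}4\mu(1-\mu),\quad\mu=\sum_{i\notin\mathrm{ch}(h),\,y_i\ne y_c}\sigma_i,&\text{if }y_c=y_{c'},\\[2pt]\big(\sum_{i\notin\mathrm{ch}(h)}\sigma_iy_i\big)^2,&\text{if }y_c\ne y_{c'}.\end{cases}\tag{6}$$

Both expressions are at most $4\rho$.

**Part (a).** Consider parameters with the following form. First-step logits take three values, on children, the sink and the other positions. The logits of each later step take two values, on children and the other positions. These values are common to all tokens of a step.

For such parameters, every step is exchangeable, because permuting child pairs permutes the tokens. By (2) and Lem. D.1, the flow preserves this form.

At a later step, Lem. D.1 gives $\Gamma\ge(\alpha-\beta)(1-M_2)$. So $\zeta=\ln(\alpha/\beta)$ satisfies $\dot\zeta\ge-O(|\zeta|)$ and $\zeta(0)=0$, whence $\zeta\ge0$ and $\Gamma\ge0$ at all times. The total child weight $a=2\alpha$ is thus nondecreasing. By (2), the same holds at the first step.

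We may assume $\epsilon\le1/(16k^2)$. Suppose all earlier steps have $1-a\le\epsilon/2$. By (6), the previous step then equals its ground truth with probability at least $1-2k\epsilon$. So $|M_2|,|M_4|\le4k\epsilon\le1/(4m)$, which gives $\Gamma\ge\alpha/2$.

From then on, the child logits rise at rate at least $\alpha^2(1-2\alpha)$ and the other logits fall. Hence

$$\dot a\ge a^3(1-a)^2/4 .$$

By (2), this inequality holds at the first step from time zero. Reaching $1-\epsilon/2$ from $a_0$ takes time $O(a_0^{-2}+1/\epsilon)$. We have $a_0\ge2/(e^b+d)$ at the first step and $a_0\ge4/k$ later. Summing over the steps proves (a).

**Part (b).** Constants here, including $K_1,K_2$, depend only on $k$ and $\gamma$.

Automorphisms of the tree permute the tokens and the input positions in $B$. They preserve each $E_t$, and they fix $W^b$ because $1\notin B$. By uniqueness of the flow, they fix $W(s)$ at all times. This has three consequences.

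- Each token has equal weights on its children.
- In steps $t\ge2$, a non-child position has the same weight as its sibling, so that weight is at most $1/2$.
- The automorphisms act transitively on each step. So the first-step weight $\delta$ outside the sink, the cost $v=V_h$, and the weight $\rho_t$ outside the children at step $t$ do not depend on the token.

Put

$$\rho=\max_{t\ge2}\rho_t,\qquad\ell=\ln\frac1\rho,\qquad\omega=\ln\frac{1-\delta}\delta .$$

For $t(h)\ge2$, let $u^h=w^h-\mathbf 1$, and set $N=\sum_{t(h)\ge2}\gamma^{t(h)-1}\|u^h\|_2^2$. Initially $N=0$, $\ell\le1$ and $\omega=\omega_0:=b-\ln(d-1)$.

*Step (i): $v=\Theta(\rho)$ and $V_{\max}=O(\rho)$.* The upper bounds follow from (6). For the lower bound, choose $t$ with $\rho_t=\rho$ and condition on $D=\{h\}$.

If no token in steps $2,\dots,t-1$ is wrong, then step $t-1$ has a single $-1$, say at position $i$. By transitivity, some token of step $t$ has $i$ as a non-child with weight $\sigma_i\in[\rho/n,1/2]$. That token is wrong with probability $4\sigma_i(1-\sigma_i)\ge2\rho/n$. Hence $v\ge2\gamma^{T-1}\rho/n$.

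*Step (ii): an upper bound on $\dot N$.* Let $\partial_{\rm rad}=\sum_{t(h)\ge2}\langle u^h,\nabla_{u^h}\rangle$. For a non-child weight $\sigma_i\le\rho$ in a step $t\ge2$,

$$\partial_{\rm rad}\sigma_i=\sigma_i\Big(\ln\sigma_i-\sum_j\sigma_j\ln\sigma_j\Big)=-\ell\sigma_i+O(\rho).$$

Here we used $0\le\sigma_i\ln(\rho/\sigma_i)\le\rho$ and the entropy bound $\ln n$.

Scaling the vectors $u^h$ keeps the child weights equal. When they are equal, (6) shows that $V(D)$ is a polynomial in the non-child weights. It has no constant term, and its coefficients depend only on $k$ and $\gamma$. Such a polynomial satisfies $\sum_i\sigma_i\,\partial V/\partial\sigma_i=V+O(\rho^2)$. Since $\ell\rho\le1$, we obtain

$$-\partial_{\rm rad}V(D)=\ell\,V(D)+O(\rho).$$

For $D=\emptyset$, the left side is exactly zero.

The law of $D$ does not depend on the $u^h$, so $\dot N=-2\,\mathbb E\,\partial_{\rm rad}V(D)$. Moreover, $\Pr(D=\{h\})\le1-\|\sigma^h\|_2^2\le2\delta$ and $\Pr(|D|\ge2)=O(\delta^2)$. With Step (i), this gives

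$$\dot N\le4n\,\delta v\,(1+K_1\delta)(\ell+K_1).\tag{7}$$

*Step (iii): a lower bound on $N$.* Suppose $\ell\ge1$. Take a token in a step $2\le t\le T-1$, with $m=d_{t-1}\ge4$ visible positions. Let $\zeta$ be its child logit minus the mean of its other logits. Jensen's inequality gives

$$\frac{\rho_t}{1-\rho_t}\ge\frac{m-2}2e^{-\zeta}\ge e^{-\zeta},$$

so $\zeta\ge\ell-1$. By Cauchy–Schwarz, $\zeta^2\le\big(\frac12+\frac1{m-2}\big)\|u^h\|_2^2$.

The $m/2$ tokens of this step thus have total squared norm at least $(m-2)(\ell-1)^2$. Summing over the steps,

$$N\ge n\kappa(\ell-1)^2.\tag{8}$$

*Step (iv): the sink stays ahead.* Choose $\theta\in(0,1)$ with $\kappa':=\frac{1+\theta}{1-\theta}<\kappa$. Consider the region

$$\omega\ge\omega_0,\qquad\ell\le\omega-K_2 .$$

In this region $\delta\le e^{-\omega_0}$ and $\delta\le e^{-K_2}\rho$. Take $K_2$ large, and then $\omega_0$ large. By Step (i), inequality (4) gives $-g^h_{\gamma,i}\ge2(1-\theta)v\sigma_i$ at every non-sink position.

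All non-sink logits therefore fall, and the sink logit rises at rate at least $2(1-\theta)v\delta$. Hence

$$\dot\omega\ge2(1-\theta)v\delta>0 .$$

We may also assume $K_1\delta\le\theta$. Then (7) gives $\dot N\le2n\kappa'(\omega+K_1)\dot\omega$. So $N\le n\kappa'(\omega+K_1)^2$ for as long as the flow stays in the region.

The flow starts in the region, and it can leave only by reaching $\ell=\omega-K_2$. At the first such time, (8) would imply

$$\kappa(\omega-K_2-1)^2\le\kappa'(\omega+K_1)^2 .$$

Since $\kappa'<\kappa$, this is false for all $\omega\ge\omega_0$ once $\omega_0$ exceeds a constant $K(k,\gamma)$. The flow therefore never leaves the region.

Inside the region $v=\Omega(\delta)$, so $\dot\omega=\Omega(\delta^2)$. This forces $\omega\uparrow\infty$ and $\delta\downarrow0$. The accuracy tends to $1/2$ by (3) and Lem. D.2. ∎

### D.4 Proof of Theorem 4.3

The later steps can now have very small weights, so (5) is too weak. We instead use the fact that sign updates stay on a randomly shifted lattice. On that lattice a parent can approach exact balance only polynomially fast, while the collapse proceeds exponentially fast.

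Set

$$\nu=\tfrac19\min_{s\ge0}\,(2s+1)^{-k-4}e^{2\eta s},\qquad G=\ln\frac{2/\gamma+8k^2d}\nu .$$

Then $G=O\big(k\ln(2+k/\eta)+\ln(d/\gamma)\big)$. So the hypothesis gives $\lambda\ge kd^2G/\theta$ for a suitable $K$. We exclude three events.

**Event 1: some first-step token has its largest logit on a child.** This has probability at most $n\cdot2/d=k/d$.

**Event 2: two logits of some first-step token are within $G$ of each other.** Each pair has probability at most $G/\lambda$. The total is at most $kd^2G/(4\lambda)\le\theta/4$.

**Event 3: a parent can become too well balanced.** Let $w$ be the initial logits of the parent of a first-step token $h$. After $s$ updates, those logits equal $w+\eta z$ for some $z\in\{-s,\dots,s\}^n$. The log-odds of the parent's weight on $h$ is

$$\phi=w_h+\eta z_h-\ln\sum_{i\ne h}e^{w_i+\eta z_i}.$$

Event 3 is that $|\phi|\le(2s+1)^{-n-2}$ for some $h$, $s$ and $z$.

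Fix $z$ and condition on all $w_i$ with $i\ne h$. Then $\phi$ is Gaussian with variance $\lambda^2$, so the inequality has probability at most $(2s+1)^{-n-2}/\lambda$. A union bound gives probability at most

$$\frac n\lambda\sum_{s\ge0}(2s+1)^{-2}\le\frac k\lambda\le\frac\theta2 .$$

Suppose none of the three events occurs. Given $D=\{h\}$, the parent of $h$ is wrong with probability

$$(1-2\sigma_h)^2=\tanh^2(\phi/2)\ge\tfrac19(2s+1)^{-k-4}.$$

Thus $V_h\ge\gamma\nu e^{-2\eta s}$ at every iterate, and Lem. D.3 proves the failure claim.

Finally, let $\gamma=0$. By (2), every non-child logit of the first step falls by $\eta$ at each update. The smaller child weight is below $1/2$, so its logit rises by $\eta$. The sum of the two child logits therefore never decreases, and the attention outside the children tends to zero. ∎

## E Extension to Serial CoT

*Proof of Proposition 4.4.* Put $S=\sum_ix_i$ and $u_j=x_{i_{j+1}}$. All constants are absolute. We repeatedly use $\mathbb E|S|^p=O(d^{p/2})$ for fixed $p$.

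At uniform attention, for $j\ge2$,

$$\mathbb E[y_j\mid x,y_{j-1}]=A_0+A_1y_{j-1},\qquad A_0=\frac{2(S^2+1)}{(d+1)^2}-1,\quad A_1=\frac{4S}{(d+1)^2}.$$

Hence, for $l\ge1$, the conditional mean of $y_{j+l}\bar y_{j+l}$ given $(x,y_j)$ is affine in $y_j$, with slope $A_0A_1^{l-1}u_{j+l}$.

Fix $j\ge2$. Write $y=y_{j-1}$ and $\xi=(S+y)/(d+1)$. Up to a positive factor, the gradient coordinate at a position holding the value $z$ is

$$\underbrace{\mathbb E[\xi(z-\xi)\,yu_j]}_{P_z}+\gamma\,\underbrace{\mathbb E[\xi(z-\xi)A_0u_{j+1}]}_{F_z}+O(\gamma^2d^{-2}).$$

The remainder collects the terms with $l\ge2$. Its bound uses $|A_0|\le1$, $|A_1|\le4/d$ and $\mathbb E|\xi A_1|=O(d^{-2})$. For the last token, only $P_z$ is present.

The law of $y$ given $x$ depends only on $S$, and $\Pr(y=1\mid x)\le(|S|+1)^2/d^2$. Replacing both $y$ and $A_0$ by $-1$ therefore changes $P_z$ and $F_z$ by $O(d^{-3/2})$. Direct expansion after this replacement gives:

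- $P_z=1/d+O(d^{-3/2})$ for $z\in\{y,u_j\}$;
- $F_z=1/d+O(d^{-3/2})$ for $z\in\{y,u_{j+1}\}$;
- $F_z=O(d^{-3/2})$ for every other position.

For an input bit $z\ne u_j$, we need $P_z$ more precisely. Conditioning on $(S,y)$ gives

$$P_z=\mathbb E\Big[\xi y\,\frac{S^2-d}{d(d-1)}-\xi^2y\,\frac Sd\Big].$$

Now replacing $y$ by $-1$ costs only $O(d^{-5/2})$, and the resulting expression equals $-2/(d+1)^2$.

The coordinate at the next step's bit $u_{j+1}$ is therefore

$$\frac\gamma d\big(1+O(d^{-1/2})\big)-\frac2{d^2}\big(1+O(d^{-1/2})\big).$$

This is negative under the hypothesis of (a) and positive under that of (b).

In case (b), one sign update gives $u_{j+1}$ at least as much weight as either child. The weight outside the children is then at least $1/3$, so the $\ell_1$ error is at least $2/3$.

In case (a), the child coordinates are $1/d+O(d^{-3/2})>0$. The remaining input coordinates are $-2/d^2+O(d^{-5/2})<0$.

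It remains to check token $1$ in case (a), where $\xi=S/d$. Its own term is $1/d-2/d^2$ on children and $-2/d^2$ elsewhere. The term with $l=1$ vanishes, because its integrand is odd in $x$. The later terms are $O(\gamma^2d^{-2})=O(d^{-4})$. So all signs are as claimed. ∎
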